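# Percolation of Spanning Forests on Random Lattices of High Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spanning forests, with a weight $t>0$ per tree, on random lattices of degree $k\ge3$ with $n$ vertices and genus $\mathfrak h$. The lattice and the forest are sampled together. In the planar case no gigantic tree is expected at any $t>0$, and we determine how far this extends in the genus.

Suppose that $4\mathfrak h/((k-2)n)\to\theta<1$. For $t<k-2$ there is an explicit threshold $\theta_*(t)\in(0,1)$. Above it, exactly one tree covers a positive fraction of the lattice, and we compute this fraction. At or below the threshold, and for $t\ge k-2$, all trees have size $o(n)$.

Up to constant factors, $\theta_*(t)$ equals $t\exp\!\big(-\pi(k-2)/(t\sqrt{k-1})\big)$. Thus gigantic trees are absent for every sublinear genus, while at every density of handles $\theta\in(0,1)$ they appear for small $t$.

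## 1 Introduction

Spanning forests with a weight $t$ per component arise as a $q\to0$ limit of the Potts model, and admit a fermionic description with $\mathfrak{osp}(1|2)$ symmetry [2]. The basic probabilistic question is whether there is a *gigantic* tree, one that covers a positive fraction of the vertices.

A percolation transition at a positive value of $t$ is known on the complete graph [3], on wired regular trees [4, 5], and in Euclidean dimension at least three [6]. In two dimensions the model is perturbatively asymptotically free [2], which suggests that the threshold is $t=0$. The absence of infinite trees on $\mathbb Z^2$ is proved in [7].

This picture was one of the motivations of Caracciolo and Sportiello [1] for studying forests on random lattices. They gave a one-matrix formulation, valid in every genus. They then analysed the planar expansion around $t=0$, and found a single gigantic tree at each fixed order. Bousquet-Mélou and Courtiel [8] solved the planar model. For degrees 3 and 4 they obtained pure-gravity asymptotics at all $t>0$, and for degree 4 a discrete limit law for the size of the root tree. The planar phase diagram is discussed further in [9].

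The genus is a natural parameter for moving from two dimensions towards a random regular graph. So we ask how many handles are needed to produce a gigantic tree at a given $t>0$. We answer this exactly, to first order in the volume and for every degree. The required density of handles is positive, but it vanishes to all orders in $t$.

Lattices whose genus is proportional to the volume are out of reach of the $1/N$ expansion at fixed order. Budzinski and Louf found the growth rate of triangulations in this regime [10]. They also found the local limits of bipartite maps with prescribed face degrees, under assumptions which exclude macroscopic faces [11]. Unicellular maps are counted by a random-walk method in [12]. In our problem, contracting the trees produces vertices of unbounded degree, and the phenomenon under study is the appearance of a macroscopic one. We therefore derive the enumeration that we need from the matrix model.

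Several ingredients have earlier sources. The string equations are classical [13], and their expansion in labelled trees is studied by Fusy and Guitter [14]. We linearise them as Bouttier, Di Francesco and Guitter do for geodesic distances [15]. In the non-percolating phase, our rate function is the one-instanton action of the physics literature [16]. Our isoperimetric estimate follows the first-moment strategy of Budzinski, Chapuy and Louf [17]. Its use to prove uniqueness is in the spirit of [18].

The precise statement and the plan of the paper are at the end of the next section.

## 2 The model

A *map* is a connected graph cellularly embedded in a closed oriented surface, with loops and multiple edges allowed. Maps are rooted at a half-edge. The *excess* of a vertex of degree $d$ is $(d-2)/2$. The total excess of a map is $\nu=|E|-|V|$, and a map of genus $\mathfrak h$ has $\nu+2-2\mathfrak h$ faces.

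Fix $k=h+2\ge3$ and $t>0$. Consider pairs $(G,F)$, where $G$ is a map of genus $\mathfrak h$ with $n$ vertices, all of degree $k$, and $F$ is a spanning forest of $G$ with $K(F)$ trees. We give these pairs the law
$$\mathbb P(G,F)\propto t^{K(F)} .\tag{2.1}$$
Here $\nu=hn/2$. We call $T_1$ and $T_2$ the two largest trees, and $|T|$ is the number of vertices of $T$.

The potential of [1] is $V(x)=x^2/2-U(x)$, where $U(0)=0$ and
$$U'(x)=t\,a(x),\qquad a(x)=\sum_{m\ge1}A_{h,m}x^{hm+1},\qquad A_{h,m}=\frac1{hm+1}\binom{(h+1)m}{m}.\tag{2.2}$$
Its radius of convergence is $\rho=h(h+1)^{-(h+1)/h}$, and $A_{h,m}\sim Cm^{-3/2}\rho^{-hm}$. The parametrisation $a(u-u^{h+1})=u^{h+1}$ gives $a(\rho)=\rho/h$ and
$$a(x)=-c_0\sqrt{\rho-x}+\tilde a(x),\qquad c_0=\sqrt{2\rho(h+1)}/h,\tag{2.3}$$
where $\tilde a'$ is $\frac12$-Hölder on $[0,\rho]$.

Given $R=r^2$ and $S$, put
$$\xi=S+2r\cos\omega,\qquad b_\pm=S\pm2r,\qquad \sigma(x)=(x-b_+)(x-b_-).$$
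Let $\langle\cdot\rangle$ be the uniform average over $\omega\in[0,\pi]$, and define
$$\mathcal D\phi(x)=\Big\langle\frac{\phi(x)-\phi(\xi)}{x-\xi}\Big\rangle,\qquad \Lambda(x)=\mathcal DU'(x).$$
The planar equations of the matrix model are
$$R=z+r\langle U'(\xi)\cos\omega\rangle,\qquad S=\langle U'(\xi)\rangle .\tag{2.4}$$
Their right-hand sides are series in $z,R,S$ with non-negative coefficients. We always take the least non-negative solution, which is the power-series solution in $z$.

Let $z_c$ be the supremum of those $z$ for which $b_+<\rho$ and $\Lambda(b_+)<1$. For $0<z<z_c$, define $X$ and $\kappa>0$ by
$$X=\sup\{x\in[b_+,\rho):\Lambda(x)<1\}=S+2r\cosh(\kappa/2),\tag{2.5}$$
and set
$$Q(z)=\sqrt{\sigma(X)}\;\mathcal DV(X),\qquad I(z)=Q(z)-z\kappa,\qquad \Theta(z)=I(z)/Q(z).\tag{2.6}$$

**Theorem 2.1.** *Fix $k=h+2\ge3$ and $t>0$. The function $\Theta$ is a decreasing homeomorphism from $(0,z_c)$ onto $(0,1)$. Let $n\to\infty$ with $hn$ even and $4\mathfrak h/(hn)\to\theta\in[0,1)$. All limits of random variables below are in probability.*

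*(a) If $\theta=0$, then $|T_1|/n\to0$.*

*(b) If $\theta=\Theta(z)$, then*
$$\frac{|T_1|}n\to P_\infty=\frac{X\,(1-\Lambda(X))}{2\,\mathcal DV(X)},\qquad \frac{|T_2|}n\to0 .\tag{2.7}$$
*For each $m\geq1$, the fraction of vertices lying in trees of size $m$ tends to*
$$P_m=\frac{hm}{2}\,\frac{tA_{h,m}}{hm+2}\,\frac{\mathcal D[x^{hm+2}](X)}{\mathcal DV(X)} .\tag{2.8}$$

*(c) If $t\ge h$, then $P_\infty=0$ for all $\theta\in(0,1)$. If $t<h$, there is a unique $z_*\in(0,z_c)$ at which $\Lambda(\rho)=1$, and $P_\infty>0$ if and only if $\theta>\theta_*(t):=\Theta(z_*)$.*

*(d) The function $\theta_*$ is continuous, and tends to $1$ as $t\nearrow h$. There is a constant $C=C(h)$ such that, for $0<t<h$,*
$$C^{-1}\le\frac{\theta_*(t)}{t\,\exp\!\big(-\pi h/(t\sqrt{h+1})\big)}\le C .\tag{2.9}$$

As $m\to\infty$, formula (2.8) gives $P_m\sim Cm^{-3/2}(X/\rho)^{hm}$. Tree sizes thus have exponential tails for $0<\theta<\theta_*$. They have a power-law tail at $\theta_*$ and throughout the percolating phase, where $X=\rho$.

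Sections 3–6 treat maps with arbitrary degree weights, and end with their growth rate in high genus. In section 7 we return to forests and compute the volume covered by small trees. In section 8 we show that the remaining volume belongs to a single tree. Section 9 proves (d). The appendices contain explicit formulas for cubic lattices. Throughout, $c$ and $C$ are positive constants which may change from line to line.

## 3 Preliminary combinatorial results

Let $(g_d)_{d\ge3}$ be non-negative weights, not all zero, such that $U(x)=\sum_dg_dx^d/d$ has radius of convergence $\rho>0$. Definitions (2.4)–(2.6) make sense in this generality. A map has weight $\prod_vg_{\deg v}$. Let $Z(\nu,\mathfrak h)$ be the total weight of the maps of excess $\nu$ and genus $\mathfrak h$, and put
$$Z_N(\nu)=\sum_{\mathfrak h}N^{-2\mathfrak h}Z(\nu,\mathfrak h).$$

Forests correspond to $g_{hm+2}=tA_{h,m}$, all other weights being zero. Indeed, contraction is a bijection between pairs $(G,F)$ rooted outside $F$ and maps $G/F$ carrying a leaf-rooted plane $k$-valent tree at each vertex ([1, §4], [8, Lemmas 3.2 and 3.6]). It preserves excess and genus.

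Write $\mathbb P'$ for the law (2.1) conditioned on the root being outside $F$. At least a third of the edges of $G$ lie outside $F$. Hence $\mathbb P\le3\mathbb P'$ on events which do not depend on the root.

A positive integer is *admissible* if it is a sum of excesses of vertices of positive weight. Admissible integers form a finitely generated semigroup, which contains all large multiples of its greatest common divisor.

**Lemma 3.1.** *There is $c>0$ such that, if $\nu'$ is admissible and $0\le2j\le\nu'$, then*
$$Z(\nu+\nu',\mathfrak h+j)\ge c^{\nu'}j^{2j}\,Z(\nu,\mathfrak h).\tag{3.1}$$
*Moreover, for $1\le N\le\infty$,*
$$Z_N(\nu_1)\cdots Z_N(\nu_m)\le3^mZ_N(\nu_1+\dots+\nu_m).\tag{3.2}$$

*Proof.* A map has at most $3\nu$ edges, and at least $\nu+1$ of them are not bridges. Restricting to root edges which are not bridges therefore costs at most a factor 3.

Given two such maps, cut both root edges and reconnect the four half-edges so as to join the maps, keeping the first root. The new root edge is not a bridge. The genus is at most the sum of the two genera, with equality if one of the old root edges had different faces on its two sides.

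This operation is injective when the two excesses are given. Indeed, after deleting the new root edge, the bridges separating its ends are linearly ordered, and the excess on the root side increases strictly along them. This proves (3.2).

For (3.1), fix a plane tree of excess $\nu'$ and weight at least $c^{\nu'}$, with its $2\nu'+2$ dangling half-edges in contour order. Pair the first two, and root there. Pair the next $4j$ according to a one-vertex, one-face map of genus $j$. This can be done in $(4j-1)!!/(2j+1)\ge c^jj^{2j}$ ways [19]. Pair the others consecutively. The resulting maps are distinct, have genus $j$, and have different faces on the two sides of the root edge. Now apply the operation above. $\square$

**Lemma 3.2.** *Let a map of genus $\mathfrak h_0$ have $2\ell$ dangling half-edges, and let $N\ge\ell$ be a positive integer. The sum of $N^{-2(\mathfrak h-\mathfrak h_0)}$ over all pairings of these half-edges, where $\mathfrak h$ is the resulting genus, is at most $8^\ell$.*

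*Proof.* Let $\lambda_1,\lambda_2,\dots$ be the numbers of dangling half-edges in the faces which contain some. Let $M$ be an $N\times N$ GUE matrix with $\mathbb E|M_{ij}|^2=1$. By Wick's rule and Euler's formula, the sum equals $N^{-\ell}\,\mathbb E\prod_iN^{-1}\mathrm{tr}M^{\lambda_i}$. By Hölder's inequality, this is at most $N^{-\ell-1}\mathbb E\,\mathrm{tr}M^{2\ell}$. The three-term recurrence of the Hermite polynomials bounds $N^{-1}\mathbb E\,\mathrm{tr}M^{2\ell}$ by $(2\sqrt{N+\ell})^{2\ell}$. $\square$

**Lemma 3.3.** *Let $Y_L$ be the number of edges of $F$ which split their tree into two parts, each with at least $L$ vertices. Under (2.1), $\mathbb EY_L\le Cn/\sqrt L$, with $C$ depending only on $k$.*

*Proof.* Under $\mathbb P'$, given $G/F$, the trees are uniform. In a tree of size $m$, the mean number of edges with exactly $j$ vertices on the side away from the root leaf is
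$$\frac{A_{h,j}A_{h,m-j}\,(h(m-j)+1)}{A_{h,m}}\le C\,\frac{m^{3/2}}{j^{3/2}(m-j)^{1/2}} .$$
The sum over $L\le j\le m-L$ is at most $Cm/\sqrt L$. $\square$

## 4 Random-matrix partition function and labelled trees

Let $J$ be the Jacobi matrix of the formal weight $e^{-V(x)}$. Its entries are $J_{ii}=S_i$ and $J_{i,i-1}=J_{i-1,i}=r_i=\sqrt{R_i}$, with $R_0=0$. We use two standard identities between formal series in the $g_d$ [13]. The first is the system of string equations
$$R_i=i+r_i\,U'(J)_{i,i-1},\qquad S_i=U'(J)_{ii}.\tag{4.1}$$
The second equates two expressions for the average of $\mathrm{tr}M^2$ in the $N\times N$ model:
$$N^2+\sum_{\nu\ge1}N^{\nu+2}Z_N(\nu)=\sum_{i=0}^{N-1}(R_i+R_{i+1}+S_i^2).\tag{4.2}$$

Iterating (4.1) gives an expansion in trees, with nodes of types $R_i$ and $S_i$.

- A node $R_i$ may be a *leaf*, with label $i$ and weight $i$.
- Otherwise, a node chooses a degree $d$, with weight $g_d$, and a path in $\mathbb Z_{\ge0}$ with $d-1$ steps in $\{-1,0,1\}$. The path goes from $i$ to $i-1$ for a node $R_i$, and from $i$ to $i$ for a node $S_i$.
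- Each step $j\to j-1$ of the path gives a child $R_j$, and each step $j\to j$ gives a child $S_j$.

The terms of excess $\nu$ in $R_i$ or $S_i^2$ are those with $\nu+1$ leaves. We denote their total by $[\,\cdot\,]_{\nu+1}$. Shifting all labels upwards increases the weights, so (4.2) implies
$$N^{-\nu-2}[R_N]_{\nu+1}\le Z_N(\nu)\le N^{-\nu-1}[2R_N+S_N^2]_{\nu+1}.\tag{4.3}$$

If labels range over $\mathbb Z$ and all leaves have weight $z$, the same trees generate the solution of (2.4). Letting $N\to\infty$ in (4.2) at fixed $\nu$ therefore gives
$$(\nu+2)\,Z(\nu,0)=[z^{\nu+1}]\big(2R(z)+S(z)^2\big).\tag{4.4}$$

**Lemma 4.1.** *Let $U$ be a polynomial, and linearise the right-hand sides of (4.1) at constant sequences $R_i=r^2$, $S_i=S$, $i\in\mathbb Z$. For real $y\ne0$, the sequence*
$$(\delta R_i,\delta S_i)=(ry^{2i-1},\,y^{2i})$$
*is an eigenvector, with eigenvalue $\Lambda(x)$, where $x=S+r(y+1/y)$.*

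*Proof.* Write $[p]_y=y^{p-1}+y^{p-3}+\dots+y^{1-p}$. The claim is linear in $U'$ and trivial when $U'$ is constant. So we may assume that $U'(S+r(w+1/w))=w^p+w^{-p}$, with $p\ge1$. Then $r\Lambda(x)$ is the constant term in $w$ of $[p]_{\sqrt{yw}}\,[p]_{\sqrt{y/w}}$, which is $[p]_y$.

Put $u=yw$. The variation $\delta J$ sends the sequence $(w^i)$ to $((y^2w)^i)$, multiplied by $1+\frac12(u+1/u)$. Both sequences are eigenvectors of $J$, and the divided difference of $U'$ between their eigenvalues is $[p]_y[p]_u/r$. Hence
$$\delta U'(J)_{i,i+j}=\Lambda(x)\,y^{2i+j}\;[u^j]\Big([p]_u\big(1+\tfrac12(u+1/u)\big)\Big).$$
For $j=0,-1$ the last coefficient is 1, except when $j=-1$ and $p=1$, where it is $\frac12$. In that case the other half comes from the term $\delta r_i\,U'(J)_{i,i-1}$, which vanishes for $p>1$. $\square$

## 5 The planar solution

We first note that
$$\Lambda(x)=\sum_dg_d\sum_{p+q=d-2}x^p\langle\xi^q\rangle .\tag{5.1}$$
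This is strictly increasing in $x>0$, non-decreasing in $R$ and $S$, and infinite for $x>\rho$. So the two inequalities defining $z_c$ hold on all of $(0,z_c)$. They hold for small $z$ and fail for large $z$, hence $0<z_c<\infty$.

By Lemma 4.1 at $y=\pm1$, the Jacobian of the right-hand sides of (2.4) has eigenvectors $(\pm r,1)$. Its eigenvalues are $\Lambda(b_\pm)$, and $|\Lambda(b_-)|\le\Lambda(b_+)$. Thus, wherever the two inequalities hold,
$$(R,S)+\gamma\,(r,1)\quad\text{is a strict supersolution of (2.4) for small }\gamma>0,\tag{5.2}$$
and this supersolution still satisfies both inequalities.

These properties survive a small change of $z$. They also survive a change of the weights for which $\sum_d|\delta g_d|x^d$ is small, for some fixed $x\in(b_+,\rho)$. The least solution is moreover lower semicontinuous, being a series with non-negative terms. So, under such changes, $z$ stays below $z_c$ and $(R,S)$ varies continuously. We call this property *stability*.

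In particular, $(R,S)$ is the branch given by the implicit function theorem. Decomposing $(1,0)$ on the two eigenvectors gives
$$\frac{db_+}{dz}=\frac1{r\,(1-\Lambda(b_+))}.\tag{5.3}$$

By stability, as $z\nearrow z_c$ either $b_+\to\rho$ or $\Lambda(b_+)\to1$. In both cases $X-b_+\to0$, in the second case because of (5.1). Also by (5.1), $X$ is continuous in $z$ and $\kappa$ is non-increasing. Thus $\kappa$ is a positive, continuous, non-increasing function which tends to 0 at $z_c$.

**Lemma 5.1.** *For each $d$, the function $I$ is $C^1$ in $(z,g_d)$ on $0<z<z_c$, and*
$$I(z)=\int_{b_+}^X\sqrt{\sigma(x)}\,(1-\Lambda(x))\,dx=\int_z^{z_c}\kappa(\zeta)\,d\zeta,\qquad 
\frac{\partial I}{\partial g_d}=-\frac{\sqrt{\sigma(X)}}{d}\,\mathcal D[x^d](X).\tag{5.4}$$

*Proof.* For $x>b_+$, write $x=S+r(y+1/y)$ with $y>1$. Regard
$$\mathcal I=\sqrt{\sigma(x)}\,\mathcal DV(x)-2z\ln y$$
as a function of the independent variables $z,x,b_+,b_-$. We have
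$$\mathcal DV(x)=\oint\frac{d\zeta}{2\pi i}\,\frac{V(\zeta)}{(\zeta-x)\sqrt{\sigma(\zeta)}},$$
where the contour encloses $x$ and $[b_-,b_+]$. Differentiating this formula and the definition of $y$, we find
$$\partial_{b_\pm}\big(\sqrt\sigma\,\mathcal DV(x)\big)=-\frac{\sqrt\sigma\;\mathcal DV(b_\pm)}{2(x-b_\pm)},\qquad 
\partial_{b_\pm}\ln y=\mp\frac{\sqrt\sigma}{4r(x-b_\pm)} .$$
An integration by parts gives $\mathcal DV(b_\pm)=\langle V'(\xi)(1\pm\cos\omega)\rangle$. On the solution of (2.4) this equals $\pm z/r$, so $\partial_{b_\pm}\mathcal I=0$ there.

Translating $x$, $b_+$ and $b_-$ together now shows that
$$\partial_x\mathcal I=\sqrt\sigma\,\mathcal DV'(x)=\sqrt\sigma\,(1-\Lambda(x)).$$
This proves the first integral formula. It also shows that $I=\max_x\mathcal I$, with unique maximiser $X$. If $X=\rho$, then $U'(\rho)\le\rho\Lambda(\rho)<\infty$, and the formulas extend to that endpoint.

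By the envelope theorem, the derivatives of $I$ are the partial derivatives of $\mathcal I$ at fixed $x$ and $b_\pm$. This gives $\partial_zI=-\kappa$ and the last formula in (5.4). Finally, the first integral tends to 0 as $z\nearrow z_c$. $\square$

It follows that $I$ is convex, and that $Q=I-zI'$ is positive, non-increasing, and tends to 0 at $z_c$. So the equation
$$\alpha=z/Q(z)\tag{5.5}$$
defines an increasing homeomorphism $\alpha\mapsto z(\alpha)$ from $(0,\infty)$ onto $(0,z_c)$. Define
$$f(\alpha)=\max_{0<z<z_c}\Big(-\ln z-\alpha\,\frac{I(z)}z\Big).\tag{5.6}$$
The function being maximised is strictly concave in $1/z$, and its critical point is $z(\alpha)$. By stability and Lemma 5.1, $f$ is $C^1$ in $(\alpha,g_d)$, and at $z=z(\alpha)$ we have
$$-\alpha f'(\alpha)=\Theta(z)\in(0,1),\qquad g_d\frac{\partial f}{\partial g_d}=\frac{g_d}d\,\frac{\mathcal D[x^d](X)}{\mathcal DV(X)}.\tag{5.7}$$

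## 6 The free energy in high genus

When $N$ is of order $\nu$, the trees in (4.3) gain weight by reaching labels far above $N$. We now compute the cost of this climb.

Take $s>0$ and integers $N\le H$. In the trees of section 4, give a leaf of label $i$ the weight $si$ if $i\le H$, and the weight 0 otherwise. Call $\hat R_i,\hat S_i$ the resulting sums. Call $R_i^\bullet,S_i^\bullet$ the corresponding sums over trees with one marked leaf, whose label must exceed $H-\sqrt N$.

**Lemma 6.1.** *Let $s\to0$, $sN\to z$ and $sH\to z_1$, with $0<z\le z_1<z_c$. Then $\hat R_N$ and $\hat S_N$ stay bounded, and*
$$\limsup\,s\ln(R_N^\bullet+S_N^\bullet)\le-\big(I(z)-I(z_1)\big).$$
*If $z<z_1$, then $s\ln R_N^\bullet\to-(I(z)-I(z_1))$.*

*Proof.* For $i\in\mathbb Z$, let $\zeta_i$ be the point of $[z/2,z_1]$ nearest to $si$.

*Unmarked trees.* Let $(\bar R_i,\bar S_i)$ be the supersolution (5.2) at $\zeta_i$, for a fixed small $\gamma$. Let $\bar J$ be the associated Jacobi matrix on $\mathbb Z$. For small $s$, its row sums are bounded by a constant smaller than $\rho$. So the terms of (4.1) of degree $d>d_0$ have a total which is uniformly small when $d_0$ is large.

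The terms with $d\le d_0$ differ by $o(1)$ from their values at constant coefficients. Hence $(\bar R_i,\bar S_i)$ is a supersolution for small $s$, and it bounds $(\hat R_i,\hat S_i)$.

Trees with a bounded number of leaves give a matching lower bound. Since $\gamma$ is arbitrary,
$$(\hat R_i,\hat S_i)=(R(\zeta_i),S(\zeta_i))+o(1)\quad\text{uniformly for }\tfrac23N\le i\le H-\tfrac13\sqrt N.\tag{6.1}$$

*Upper bound.* The vector $W=(R^\bullet_i,S_i^\bullet)_i$ is the least non-negative solution of $W=W_0+\mathcal LW$. Here $\mathcal L$ is the Jacobian at $(\hat R,\hat S)$, and $W_0$ is bounded and supported on $H-\sqrt N<i\le H$. Entrywise, $\mathcal L$ is at most the Jacobian $\bar{\mathcal L}$ at $(\bar R,\bar S)$.

Fix $\eta\in(0,1)$ and put $y(\zeta)=e^{(1-\eta)\kappa(\zeta)/2}$. The point $x=S+r(y+1/y)$ satisfies $x<\rho$ and $\Lambda(x)<1$, uniformly on $[z/2,z_1]$. Choose $\gamma$ so small that this remains true for the barred coefficients. Define
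$$\psi_0=1,\qquad\psi_i/\psi_{i-1}=y(\zeta_i),\qquad u_i=(\bar r_i\psi_i\psi_{i-1},\,\psi_i^2).\tag{6.2}$$

We claim that $\bar{\mathcal L}u\le(1-c)u$ for small $s$. For the terms with $d\le d_0$ this follows from Lemma 4.1, with $c$ independent of $d_0$.

For the other terms, note that $\bar J\psi\le\bar x\psi$ for a constant $\bar x<\rho$. The variation of $\bar J$ in the direction $u$ satisfies $\delta J_{ij}\le\psi_i\psi_j$. Therefore
$$\delta(\bar J^{d-1})_{ij}\le\sum_{p+q=d-2}(\bar J^p\psi)_i(\bar J^q\psi)_j\le d\,\bar x^{d-2}\psi_i\psi_j .$$
The variation of the prefactor $\bar r_i$ contributes at most $C\bar x^{d}\psi_i\psi_{i-1}$. So the terms with $d>d_0$ add at most $Cu\sum_{d>d_0}dg_d\bar x^d$. Taking $d_0$ large proves the claim.

With $H'=\lfloor H-\sqrt N\rfloor$ we have $W_0\le Cu/\psi_{H'}^2$, and hence $W\le Cu/\psi_{H'}^2$. Moreover,
$$s\ln(\psi_{H'}^2/\psi_N^2)\to(1-\eta)\int_z^{z_1}\kappa(\zeta)\,d\zeta .$$
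Letting $\eta\to0$ gives the upper bound.

*Lower bound.* If all odd weights vanish, we drop the $S$ coordinates in what follows. In that case $S=0$, and the linearised equations for $R$ do not involve them.

Now take $y(\zeta)=e^{(1+\eta)\kappa(\zeta)/2}$, so that $\Lambda(x)\in(1,\infty]$. By compactness, there is $d_0$ such that the sum (5.1), truncated to $d\le d_0$, already exceeds 1 on $[z/2,z_1]$. Let $\mathcal L_0$ be the same truncation of $\mathcal L$.

Define $\psi$ and $u$ as in (6.2), with $r(\zeta_i)$ in place of $\bar r_i$, and put $e_i=(r(\zeta_i),1)$. Consider the interval $\mathcal J=[\frac34N,H-\frac12\sqrt N]$. By (6.1) and Lemma 4.1, for small $s$ we have on $\mathcal J$
$$\mathcal L_0u\ge u,\qquad\mathcal L_0e\le(1-c)e,\qquad\mathcal L_0W\le W.$$

On the $d_0$ sites just above $\mathcal J$, the entries of $W$ are at least $c$. For $R_i^\bullet$, a single leaf shows this. For $S_i^\bullet$, use one node of a fixed odd degree whose children are leaves of label $i+1$. Hence, for $C$ large, the vector
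$$v=u-C\psi_{\lceil3N/4\rceil}^2\,e-C\psi_H^2\,W$$
is non-positive on the $d_0$ sites on either side of $\mathcal J$. It also satisfies $v\le\mathcal L_0v$ on $\mathcal J$.

If the largest ratio $\mu$ between corresponding entries of $v$ and $e$ on $\mathcal J$ were positive, we would get $\mu\le(1-c)\mu$. So $v\le0$ on $\mathcal J$. Since $\psi_N/\psi_{\lceil3N/4\rceil}\to\infty$, this gives $R_N^\bullet\ge c\,\psi_N^2/\psi_H^2$. Let $\eta\to0$. $\square$

**Proposition 6.2.** *Let $\nu\to\infty$ through admissible values, and let $N$ be an integer with $N/\nu\to\alpha\in(0,\infty)$. Then $\nu^{-1}\ln Z_N(\nu)\to f(\alpha)$.*

*Proof.* Fix $z_1<z_c$. Classify the terms on the right of (4.3) by $H$, the maximum of $N$ and of the leaf labels. As $d\le3(d-2)$, we have $H\le N+6\nu$. It is therefore enough to bound the heaviest class.

Put $s=z_1/H$, and pass to a subsequence on which $sN\to z$. Then $z_1\alpha/(\alpha+6)\le z\le z_1$. If $H>N$, the class has weight at most $2s^{-\nu-1}(R^\bullet_N+\hat S_NS_N^\bullet)$. If $H=N$, it has weight at most $s^{-\nu-1}(2\hat R_N+\hat S_N^2)$. In both cases Lemma 6.1 gives
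$$\limsup\nu^{-1}\ln Z_N(\nu)\le-\ln z-\alpha\frac{I(z)-I(z_1)}z\le f(\alpha)+(\alpha+6)\frac{I(z_1)}{z_1}.$$
The last term vanishes as $z_1\nearrow z_c$.

For the lower bound, take $z=z(\alpha)$, $1<\beta<z_c/z$ and $H=\lfloor\beta N\rfloor$. For $s=z'/N$, with $z'$ near $z$, Lemma 6.1 gives
$$N^{-1}\ln R_N^\bullet\to\varphi(z')=-\frac{I(z')-I(\beta z')}{z'},\qquad\text{and}\qquad z\varphi'(z)=\frac{Q(z)-Q(\beta z)}z .$$
Now $R_N^\bullet$ is a power series in $s$ with non-negative coefficients, in which the exponent counts the leaves. As $\varphi$ is differentiable, Chernoff's bound shows that at $s=z/N$ the series is dominated by the exponents $Nz\varphi'(z)+o(N)$.

Put $\varepsilon=Q(\beta z)/Q(z)$. It follows that, for some $m=(1-\varepsilon)\nu+o(\nu)$,
$$m\,[R_N]_m\ge(N/z)^m\,e^{-NI(z)/z-o(\nu)} .$$
Apply (4.3) at excess $m-1$, and then (3.1) with $j=0$. This gives $\liminf\nu^{-1}\ln Z_N(\nu)\ge f(\alpha)-C\varepsilon$. Finally, $\varepsilon\to0$ as $\beta\nearrow z_c/z$. $\square$

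**Proposition 6.3.** *Let $0<z<z_c$ and $\alpha=z/Q(z)$. If $\nu\to\infty$ through admissible values and $2\mathfrak h/\nu\to\Theta(z)$, then*
$$Z(\nu,\mathfrak h)=(\alpha\nu)^{2\mathfrak h}\,e^{\nu f(\alpha)+o(\nu)}.\tag{6.3}$$

*Proof.* The upper bound is $Z(\nu,\mathfrak h)\le N^{2\mathfrak h}Z_N(\nu)$, with $N=\lfloor\alpha\nu\rfloor$.

For the lower bound, take an admissible $\nu_1\sim(1-\delta)\nu$, and $N=\lfloor\alpha\nu_1\rfloor$. The ratios $Z_{N'}(\nu_1)/Z_N(\nu_1)$ are exponential moments of the genus. By Proposition 6.2, (5.7) and Chernoff's bound, the sum $Z_N(\nu_1)$ is dominated by genera with $2\mathfrak h_1/\nu_1\to\Theta(z)$. One of these satisfies
$$Z(\nu_1,\mathfrak h_1)\ge N^{2\mathfrak h_1}e^{\nu_1f(\alpha)-o(\nu)}.$$
Since $0<\Theta(z)<1$, we can apply (3.1) with $\nu'=\nu-\nu_1$ and $j=\mathfrak h-\mathfrak h_1\sim\Theta(z)\delta\nu/2$. This gives (6.3) as a lower bound, up to a factor $e^{-C\delta\ln(1/\delta)\nu}$. Let $\delta\to0$. $\square$

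## 7 The volume of the small trees

From now on the weights are those of forests.

**The two phases.** Suppose that $b_+\to\rho$ as $z\nearrow z_c$. Then (2.3) and Fatou's lemma would give $\Lambda(b_+)\to\infty$, which is impossible. So $b_+$ stays away from $\rho$, and $\Lambda(b_+)\to1$.

Consequently $\Lambda(\rho)$ increases strictly and continuously with $z$, from $ta(\rho)/\rho=t/h$ at $z=0$ to a value larger than 1. For $t<h$ this defines $z_*$, and for $t\ge h$ we put $z_*=0$.

For $z<z_*$ we have $X=\rho$ and $\Lambda(X)<1$. For $z\ge z_*$ we have $\Lambda(X)=1$. Thus the quantity $P_\infty$ in (2.7) is positive exactly when $z<z_*$.

By Proposition 6.2, $f$ is convex in $\ln\alpha$, so $\Theta$ is non-increasing. The function $I$ is analytic on $(0,z_*)$ and on $(z_*,z_c)$. If $\Theta=(1-zI'/I)^{-1}$ were constant on a subinterval, then $I=Cz^{-q}$, with $q>0$, on the whole of one of these two intervals. This is impossible, because $I(z_c-)=0$ and, since $\kappa\le\ln(\rho^2/z)$, also $I(0+)<\infty$.

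Finally, $\Theta\to1$ as $z\to0$ because $z\kappa\to0$, and $\Theta\to0$ as $z\to z_c$ because $I\le(z_c-z)\kappa$. This proves the first assertion of Theorem 2.1, and part (c).

**Linear genus.** Let $\theta=\Theta(z)$ and $\alpha=z/Q(z)$. Let $n_d$ be the number of vertices of degree $d$ in $G/F$. Call $f_u$ the function (5.6) after replacing $g_d$ by $e^ug_d$. Use Proposition 6.2 for the modified weights, and Proposition 6.3 for the original ones. This gives
$$\mathbb E'\,e^{un_d}\le\exp\big(\nu(f_u(\alpha)-f(\alpha))+o(\nu)\big).$$
Taking $u$ small and of either sign, we get $n_d/\nu\to g_d\,\partial f/\partial g_d$ in probability. For $d=hm+2$, equation (5.7) now gives (2.8).

To sum over $m$, we use
$$\sum_d\frac{d-2}2\,\frac{g_dx^d}d=V(x)-\frac{xV'(x)}2,\qquad\mathcal D[xV'](X)=X\,\mathcal DV'(X)+\langle V'(\xi)\rangle .$$
The series converges absolutely on $[-\rho,\rho]$, and $\langle V'(\xi)\rangle=0$ by (2.4). Therefore
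$$\sum_{m\ge1}P_m=1-P_\infty .\tag{7.1}$$

**Sublinear genus.** By (5.3), $db_+/dz$ diverges at $z_c$. So $2R+S^2$ has radius of convergence $z_c$. Equations (4.4) and (3.2), with Fekete's lemma, give $Z(\nu,0)=z_c^{-\nu}e^{o(\nu)}$. For $\mathfrak h=o(\nu)$, inequality (3.1) with $\nu'=2\mathfrak h+O(1)$ then yields
$$Z(\nu,\mathfrak h)\ge\nu^{2\mathfrak h}z_c^{-\nu}e^{-o(\nu)}.$$

Choose $\lambda>1$ with $\lambda\,b_+(z_c-)<\rho$. Multiply $g_d$ by $\lambda^d$ for all $d>d_0$, and mark the new quantities with a tilde. Given $z<z_c$, stability shows that $z<\tilde z_c$ when $d_0$ is large.

For $\alpha$ large we then have $\tilde f(\alpha)\le-\ln\tilde z(\alpha)\le-\ln z$. By Proposition 6.2, $\tilde Z(\nu,\mathfrak h)\le\nu^{2\mathfrak h}z^{-\nu}e^{o(\nu)}$. Hence
$$\mathbb P'\Big(\sum_{d>d_0}d\,n_d\ge\varepsilon\nu\Big)\le\lambda^{-\varepsilon\nu}(z_c/z)^\nu e^{o(\nu)}.$$
This tends to 0 if $z$ was chosen close enough to $z_c$, which proves part (a).

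## 8 Uniqueness of the gigantic tree

Equation (7.1) says that a fraction $P_\infty$ of the vertices lies in trees of diverging size. To see that there is only one such tree of macroscopic size, and that it carries this whole fraction, we use the expansion of the lattice.

**Proposition 8.1.** *Let $\theta\in(0,1)$ and $0<\varepsilon<\frac12$. There is $\delta>0$ such that the following holds with probability tending to 1. Whenever the vertices of $G/F$ are split into two classes, each of excess at least $\varepsilon\nu$, more than $\delta\nu$ edges join the two classes.*

*Proof.* Let $\alpha$ correspond to $\theta$, and put $N=\lfloor\alpha\nu\rfloor$ and $\alpha'=\alpha/(1-\varepsilon/2)$. A superscript $\eta$ indicates that $g_3$ has been increased by $\eta$. The function $f$ is strictly decreasing in $\alpha$ and continuous in $g_3$. So we can fix $\eta\in(0,1)$ with
$$f^\eta(\alpha')<f(\alpha).\tag{8.1}$$

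Take $\delta<\min(\varepsilon/2,\alpha/2)$. We bound the total weight, including the factor $N^{-2\mathfrak h}$, of the maps of any genus which have such a splitting with $\ell\le\delta\nu$ joining edges.

Cut these edges. This leaves $m\le\ell+1$ components, with $2\ell$ dangling half-edges in all. Explore the components breadth-first, starting from the one containing the root, and read the half-edges of each rooted component in a canonical order. When a half-edge leads to a new component, mark it, and root the new component at its partner.

Next, close every dangling half-edge with a cubic vertex carrying a loop. This gives an ordered list of $m$ rooted maps, of total excess $\nu+\ell$. The product of their modified weights is at least $\eta^{2\ell}$ times the original weight.

Record $\ell$, $m$, the excesses and classes of these maps, the set of added vertices, and the marks. There are at most $e^{C\delta\ln(1/\delta)\nu+o(\nu)}$ choices. Together with the list of maps, these data determine the components joined along the $m-1$ exploration edges. This is a connected map whose genus is the sum of the $m$ genera. By Lemma 3.2, summing over the pairings of its remaining half-edges contributes at most $8^\ell$.

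Now apply (3.2) within each class. The total weight is at most
$$e^{C\delta\ln(1/\delta)\nu+o(\nu)}\,\max Z_N^\eta(\nu')Z_N^\eta(\nu''),$$
where $C$ may depend on $\eta$. The maximum is over $\nu',\nu''\in[\varepsilon\nu,(1-\varepsilon/2)\nu]$ with $\nu\le\nu'+\nu''\le(1+\delta)\nu$.

By a subsequence argument, Proposition 6.2 holds uniformly in this range. Since $f^\eta$ is decreasing, the bound is at most
$$\exp\big(\nu\,[f^\eta(\alpha')+C\delta\ln(1/\delta)+o(1)]\big).$$
On the other hand, $N^{-2\mathfrak h}Z(\nu,\mathfrak h)=e^{\nu f(\alpha)+o(\nu)}$ by Proposition 6.3. For small $\delta$, the claim follows from (8.1). $\square$

We can now finish the proof of part (b). Fix $\varepsilon$, and take $\delta$ from Proposition 8.1. Choose $L_0$ with $\sum_{m\ge L_0}P_m<\delta/13$, and let $L>L_0$. Call a tree *small*, *medium* or *large* if its size lies in $[1,L_0)$, $[L_0,L)$ or $[L,\infty)$ respectively.

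A tree of size $m$ becomes a vertex of degree at most $3hm$ in $G/F$. By (2.8), with probability tending to 1, the medium trees have total degree at most $\delta\nu/2$.

Let $\mathcal E_L$ be the event that the large trees can be divided into two families, each covering at least $\varepsilon n$ vertices. Suppose that $\mathcal E_L$ occurs, together with the bound on medium trees and the conclusion of Proposition 8.1.

By Menger's theorem, there are at least $\delta\nu$ edge-disjoint paths in $G/F$ between the two families. At most $\delta\nu/2$ of them meet a medium tree. At most $\delta\nu/4$ are longer than $12/\delta$, because $G/F$ has at most $3\nu$ edges. After shortening the others, we obtain at least $\delta\nu/4$ *links*. By a link we mean a self-avoiding path in $G/F$, of length at most $12/\delta$, which joins two distinct large trees and passes only through small ones.

Adding the edges of a link to $F$ produces a forest on the same lattice $G$, and changes the weight by a bounded factor. The first added edge is counted by $Y_L$ in the new forest. All the added edges lie within a bounded distance of it in $G$, and $G$ has degree $k$. So, given the new forest and this edge, there are boundedly many possibilities for the old forest and the link.

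These bounds depend on $t,k,\delta,L_0$, but not on $L$ or $n$. By Lemma 3.3, the mean number of links is at most $Cn/\sqrt L$. Markov's inequality gives
$$\limsup_{n\to\infty}\mathbb P(\mathcal E_L)\le C/\sqrt L .$$

Outside $\mathcal E_L$, the tree $T_1$ contains all but at most $3\varepsilon n$ of the vertices in large trees. The fraction of vertices in large trees converges to $q_L=1-\sum_{m<L}P_m$. Thus, with probability at least $1-C/\sqrt L-o(1)$,
$$q_L-4\varepsilon\le\frac{|T_1|}n\le\frac{|T_1|+|T_2|}n\le q_L+\varepsilon .$$
By (7.1), $q_L\to P_\infty$. Letting $L\to\infty$, and then $\varepsilon\to0$, proves (2.7).

## 9 Non-analytic behaviour of the threshold for $t\searrow0$

We work at $z=z_*(t)$, so that $t\,\mathcal Da(\rho)=1$, and put $\Delta=\rho-b_+$. The symbol $\asymp$ denotes equality up to positive constants as $t\to0$.

Since $|a|\le a(\rho)$ on $[-\rho,\rho]$, we have $\mathcal Da(\rho)\le2a(\rho)/\Delta$, and so $\Delta=O(t)$. Equations (2.4) give $S=O(t)$ and $R-z=O(t)$. Hence
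$$r=\rho/2+O(t),\qquad z=\rho^2/4+O(t).$$

Using (2.3) and $\rho-\xi=\Delta+4r\sin^2(\omega/2)$, we find
$$\frac1t=c_0\big\langle(\rho-\xi)^{-1/2}\big\rangle+O(1)=\frac{c_0}{2\pi\sqrt r}\ln\frac1\Delta+O(1),$$
that is,
$$\ln\frac1\Delta=\frac{\pi h}{t\sqrt{h+1}}+O(1).\tag{9.1}$$

For $b_+\le x\le\rho$, the same decomposition gives
$$\mathcal Da(\rho)-\mathcal Da(x)=c_0\bigg\langle\frac{\sqrt{\rho-x}}{\sqrt{\rho-\xi}\,\big(\sqrt{\rho-x}+\sqrt{\rho-\xi}\big)}\bigg\rangle+O(\sqrt{\rho-x}).$$
The denominator lies between $\rho-\xi$ and $2(\rho-\xi)$. Also, $\langle(\rho-\xi)^{-1}\rangle=\sigma(\rho)^{-1/2}\asymp\Delta^{-1/2}$. Therefore
$$1-\Lambda(x)\asymp t\sqrt{(\rho-x)/\Delta}.$$
By (5.4) we get $I\asymp t\Delta^{3/2}$, and by (2.5) we get $\kappa\asymp\Delta^{1/2}$. So
$$\theta_*=\frac I{I+z\kappa}\asymp t\Delta .$$
Together with (9.1), this is (2.9) for small $t$.

The functions $z_*$ and $\theta_*$ are continuous in $t$, by stability and the strict monotonicity of $\Lambda(\rho)$ in $z$. For $t$ near $h$, equation (5.1) gives
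$$1=\Lambda(\rho)\ge t/h+c\,(S^2+2R).$$
So $R$, $S$ and $z\kappa$ tend to 0 as $t\nearrow h$, and $Q-V(\rho)\to0$. The parametrisation of $a$ gives
$$V(\rho)=\frac{\rho^2}2\Big(1-\frac t{h(h+2)}\Big),\tag{9.2}$$
which is positive at $t=h$. Thus $\theta_*\to1$, and (2.9) extends to all of $(0,h)$ by compactness. This completes the proof of Theorem 2.1.

## 10 Conclusions and perspectives

Within the range $\theta<1$, the absence of a gigantic tree at all $t>0$ holds exactly when the genus is $o(n)$. Inverting (2.9) locates the transition for small $\theta>0$. There is a constant $C$ such that the quantity
$$\frac{\pi h}{t\sqrt{h+1}}-\ln\frac1\theta+\ln\ln\frac1\theta$$
decides the phase: a gigantic tree exists if it is larger than $C$, and does not if it is smaller than $-C$. Heuristically, this is the behaviour of an asymptotically free coupling whose flow is stopped at the volume per handle, which is of order $1/\theta$.

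At the other end, let $\theta\nearrow1$ at fixed $t<h$. Then (2.7) and (9.2) give
$$P_\infty\to\frac{\rho V'(\rho)}{2V(\rho)}=\frac{k\,(k-2-t)}{k(k-2)-t}.$$
This is the percolation probability on the wired $k$-regular tree with edge weight $1/t$ [4, Corollary 3.2], which was obtained by unrelated methods. The critical line thus joins the two-dimensional value $t=0$ to the Bethe-lattice value $t=k-2$.

The theorem also describes the ensemble with weight $N^{-2\mathfrak h}$ used in [1], at fixed volume and with $N/\nu\to\alpha\in(0,\infty)$. In that ensemble $2\mathfrak h/\nu$ concentrates at $\Theta(z(\alpha))$, as shown in the proof of Proposition 6.3.

Some questions remain open. We have proved that the transition in $\theta$ is unique at each $t<h$, but not that $\theta_*$ is monotone in $t$. We have not treated the endpoint $\theta=1$ itself, or determined the order of $|T_2|$. The tail of (2.8) suggests that this order is $n^{2/3}$ in the percolating phase, as on the complete graph [3].

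## A The critical line for cubic lattices

For $k=3$ we have $\rho=\frac14$ and $a(x)=\frac12(1-2x-\sqrt{1-4x})$. At $z=z_*$, write $1-4b_-=B^2$ and $1-4b_+=(1-\mu)B^2$. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of parameter $\mu$. Then
$$\langle\sqrt{1-4\xi}\rangle=\frac{2B\mathbf E}\pi,\qquad\langle(1-4\xi)^{-1/2}\rangle=\frac{2\mathbf K}{\pi B}.$$
The conditions $\Lambda(\rho)=1$ and $S=t\langle a(\xi)\rangle$ become
$$B=\frac{4t\,\mathbf K}{\pi(1+t)},\qquad\frac1{t^2}=1+\frac8{\pi^2}\,\mathbf K\big((2-\mu)\mathbf K-2\mathbf E\big).$$
The threshold is $\theta_*=1-z\kappa/Q$, where $\cosh(\kappa/2)=(2-\mu)/\mu$ and
$$z=\frac{(1+t)\mu^2B^4}{256}-\frac{tB^3}{48\pi}\big((2-\mu)\mathbf E-2(1-\mu)\mathbf K\big),\qquad 
Q=\frac{B^2\sqrt{1-\mu}}{96}\Big(3-3t+\frac{4tB\mathbf E}\pi\Big).$$

## B Comparison with undecorated cubic lattices

As a check on Proposition 6.3, take $U(x)=x^3/3$. Then $\Lambda(x)=x+S$, $X=1-S$ and $\mathcal DV(X)=\frac16$. Putting $R=w/(1+8w)$, with $0<w<\frac14$, we obtain
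$$z=\frac w{(1+8w)^{3/2}},\qquad 1-\Theta(z)=\frac{6w}{(1+8w)\sqrt{1-4w}}\,\ln\frac{1+\sqrt{1-4w}}{1-\sqrt{1-4w}} .$$
This is the relation found by Budzinski and Louf for the dual triangulations [10], as recalled in equations (3)–(4) of [17]. Their genus parameter is $\Theta/2$.
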